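\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bK}{\mathbf K}
\newcommand{\tK}{\widetilde{\mathbf K}}
\newcommand{\cN}{\mathcal N}
\newcommand{\hN}{\widehat{\mathcal N}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Subsampled Discrepancy Principle and the\\ Kernel Evaluation Complexity of Adaptive Regularization}
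\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many kernel evaluations are needed to regularize a kernel estimator adaptively. Our method runs a multi-scale discrepancy test on subsamples: a scale with $D$ degrees of freedom is checked on only about $n/\sqrt D$ of the $n$ observations. For every bounded kernel and every target, it matches the best bias--variance bound of ridge regression with $\widetilde O(nd_*+n^{5/4})$ evaluations, where $d_*$ is that bound measured in degrees of freedom. We prove that no algorithm can reduce the term $n^{5/4}$. We also prove that any rule which is not given the noise level, such as cross-validation, needs $\widetilde\Omega(n^2)$ evaluations for the same guarantee. Under source and capacity conditions in the well-specified case, adaptation costs only logarithmic factors. In particular, the method attains the minimax rate for all $r\in[1/2,1]$ and $b\in(0,1]$ with $\widetilde O(n^{1+b/(2r+b)})$ evaluations, which is optimal even when $r$ and $b$ are known. We find the optimal exponent for higher smoothness as well.
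\end{abstract}

\section{Introduction}

Early stopping has two aims: to find the right amount of regularization, and to avoid paying for models that are more complex than the data require. The first aim is well understood. The second is harder, because a rule that stops at a simple model must be confident that no more complex model would have been better. For kernel methods a basic measure of this effort is the number of entries of the Gram matrix that are computed.

\paragraph{Validation and balancing.}
Hold-out selection \citep{CY10} and the balancing principle \citep{DPR10} compare estimators on a grid. \citet{WCW26} reduce the number of comparisons for random feature ridge regression. These methods work with an approximation of the kernel that must be fine enough for the roughest admissible target. With the Nystr\"om method, the well-specified range calls for up to $\sqrt n$ columns, and hence up to $n^{3/2}$ evaluations.

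\paragraph{Discrepancy principle.}
Residual-based rules can stop before the grid is exhausted. For truncated singular value decompositions, \citet{BHR18} show that they cannot mimic an oracle with fewer than about $\sqrt n$ components, and they recover adaptivity by always computing at least that many. The same threshold appears for conjugate gradients \citep{HR24}. Smoothing the residual shifts the range of adaptation \citep{BM12,St20,CW21}. \citet{NM26} obtain the minimax rate $n^{-2r/(2r+b)}$ for all $r\ge1/2$ by checking the smoothed residual at all scales at once. To lower the cost they use $M$ random features. Their rule takes $M$ at least of order $n^{2r/(2r+b)}$, so it evaluates at least $n^{3/2}$ feature values, up to logarithms. Their work is our starting point. It leaves open how much computation adaptivity requires.

\paragraph{Sketching and query complexity.}
If the regularization parameter is given, the number of Nystr\"om columns can be reduced to about the effective dimension \citep{AM15,RCR15,MM17}. For known smoothness, \citet{LC20} obtain minimax rates with about $n^{b(r\vee1)/(2r+b)}$ columns. Lower bounds on kernel evaluations for a given learning problem, based on block matrices, are due to \citet{CMS15} and \citet{FWY19}. They do not address the choice of the parameter.

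\paragraph{Our approach.}
Detecting a signal in $D$ dimensions is easier than estimating it, by a factor $\sqrt D$. This fact underlies nonparametric testing \citep{IS03,BHL03}, adaptive confidence sets \citep{RV06} and the estimation of learnability from few samples \citep{KV18}. We use it to save computation. The estimator is fitted on all observations, while more complex models are only tested, each on a subsample. Our contributions are the following.

\begin{itemize}
\item We give a rule that satisfies an oracle inequality for every bounded kernel and every target, using $\widetilde O(nd_*+n^{5/4})$ evaluations (Theorem~\ref{thm:oracle}).
\item We show that $n^{5/4}$ is necessary for all adaptive, randomized algorithms. Without the noise level, $n^2$ is necessary (Theorem~\ref{thm:price}). This separates discrepancy rules from validation rules by a power of $n$.
\item Under source and capacity conditions we find the optimal exponent of the cost for every range of smoothness $[1/2,\nu]$, $1\le\nu\le\infty$ (Theorems~\ref{thm:rates} and~\ref{thm:classes}). It is the exponent already forced on algorithms that are told the smoothness.
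\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:frame} describes the model, the cost and the algorithm. Section~\ref{sec:main} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. The proofs are in the Appendix.

\medskip
\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_n^2=\|v\|^2/n$, and $[n]=\{1,\dots,n\}$. For $S\subset[n]$, $v_S$ is $v$ with the entries outside $S$ set to zero. For a positive semidefinite $A$ we put $\cN_A(t)=\tr(A(A+t^{-1}I)^{-1})$. This is increasing in $t$, increasing and concave in $A$, and $\cN_A(at)\le a\cN_A(t)$ for $a\ge1$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

\section{Mathematical Framework}\label{sec:frame}

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i\in[n]$, and write $Y$, $g$, $\epsilon$ for the vectors of labels, target values and noise. Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$ and separable RKHS $\cH$. Put $\bK=(K(x_i,x_j)/n)_{i,j}$ and $\hN=\cN_{\bK}$.

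\begin{assumption}[Noise]\label{ass:noise}
Given the design, the $\epsilon_i$ are independent and centered, have variance $\sigma^2$, and have sub-Gaussian norm at most $Q\sigma$.
\end{assumption}

\begin{definition}[Cost]
An algorithm receives $Y$ and, unless stated otherwise, $\sigma$. It accesses the inputs only by requesting values $K(x_i,x_j)$, and it returns fitted values $\hat g\in\mathbb R^n$. Requests may depend on $Y$, on earlier answers and on internal randomness. The \emph{cost} is the number of requests.
\end{definition}

\subsection{Kernel Methods and Regularization}

\textbf{The oracle.}
Fix a horizon $B\ge n$ and put $L=\log B$. The admissible times are
\[
\cT=\{t\in\{1,2,4,\dots\}:\ t(\hN(t)+1)\le B\}.
\]
Let $t_B\ge 1$ be the real solution of $t(\hN(t)+1)=B$, and let $D_B=\hN(t_B)+1$. The choice $B=n$ corresponds to the critical radius of the unit ball of $\cH$. Larger values admit rougher targets, and $B$ enters our cost only through $L$ and $D_B$. Our benchmark is the usual bias--variance bound for ridge regression with parameter $1/t$:
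\[
\cR_*=\min_{t\in\cT}\Bigl\{\|(I+t\bK)^{-1}g\|_n^2+\frac{\sigma^2\hN(t)}n\Bigr\},
\qquad d_*=\frac{n\cR_*}{\sigma^2}.
\]

\medskip
\noindent\textbf{Gradient descent on a sketch.}
The Nystr\"om approximation of a matrix $A\succeq0$ from a set $J$ of columns is $A_{\cdot J}A_{JJ}^+A_{J\cdot}\preceq A$. Let $\tK$ be such an approximation of $\bK$, and let $P_J$ be the projection in $\cH$ onto the span of $K(x_j,\cdot)$, $j\in J$. With $r_t(x)=(1-x)^t$ and $\phi_t=\sum_{j<t}r_j$, gradient descent in this span gives
\begin{equation}\label{eq:est}
f_t=\frac1n\sum_{i=1}^n\bigl(\phi_t(\tK)Y\bigr)_i\,P_JK(x_i,\cdot),
\qquad (f_t(x_i))_i=(I-r_t(\tK))Y .
\end{equation}

Columns are chosen by adaptive diagonal sampling \citep{DRVW06,CETW25}. Throughout, $\eta=1/100$ and $c_0$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{$\textsc{Sketch}(A,q)$}\label{alg:sketch}
Put $E_0=A$ and $q'=2q/\eta$. \textbf{For} $j=1,\dots,\lceil c_0L\rceil$ \textbf{do:}
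\begin{enumerate}
\item Set $\lambda_j=\tr(E_{j-1})/(4q')$. If $\lambda_j=0$, leave the loop.
\item Draw $\lceil c_0q'L\rceil$ indices independently, with probabilities proportional to the diagonal of $E_{j-1}$.
\item Let $\tilde A$ be the Nystr\"om approximation from all indices drawn so far, and set $E_j=A-\tilde A$.
\end{enumerate}
\textbf{Return} $\tilde A$ (zero if no index was drawn) and the \emph{level} $\lambda=2\lambda_j$ for the last $j$.
\end{algorithm}

This reads the diagonal and $O(qL^2)$ columns of $A$. With high probability $A-\tilde A\preceq\lambda I$, and $\lambda\le\eta/t$ for every $t\le B$ with $\cN_A(t)\le q$ (Proposition~\ref{prop:sketch}). A guarantee of this kind is due to \citet{MM17}. We use the version above because it also reports the level.

\subsection{Stopping Rule Motivation}

Take $\sigma=1$. Suppose the current fit has a bias that a model with $D$ degrees of freedom could remove. This matters only if its squared Euclidean norm is much larger than $D$. Fitting that model would cost about $nD$ evaluations.

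Now keep each observation with probability $\pi$. The squared norm of the bias shrinks by the factor $\pi$, whereas the squared norm of the noise in $D$ directions fluctuates by only $\sqrt D$ around its known mean. The bias therefore stays visible down to $\pi\approx1/\sqrt D$, where a sketch of rank $D$ costs $n\sqrt D$. For $D\ge\sqrt n$ the ordinary residual norm detects the bias at no cost. The most expensive scale is thus $D=\sqrt n$, with cost $n^{5/4}$. A bias carried by a few observations could escape the subsample, but it produces large individual residuals, which we check separately.

\begin{algorithm}[H]
\caption{Subsampled discrepancy principle}\label{alg:main}
\textbf{Input:} $Y$, $\sigma$, horizon $B\ge n$, minimal resolution $s\in[1,B]$. Rescale so that $\sigma=1$.

\textbf{For} $q=q_0,2q_0,4q_0,\dots$, where $q_0=\lceil L^4\rceil$, \textbf{do:}
\begin{enumerate}
\item If $q\ge n$, set $\tK=\bK$, $\lambda=0$, $T=B$ and accept. Otherwise set
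\begin{gather*}
(\tK,\lambda)=\textsc{Sketch}(\bK,q),\qquad T=\min\{\eta/\lambda,B\},\qquad H=(I+T\tK)^{-1},\\
Z(\Pi)=\|\Pi HY\|^2-\tr(H\Pi H)\quad\text{for orthogonal projections }\Pi .
\end{gather*}
\item Reject $q$ if $T<s$, if $Z(I)>\max\{q,L\sqrt n\}$, or if $\sum_i(HY)_i^2\,\mathbf 1\{|(HY)_i|>L\}>q$.
\item For $D=q,2q,4q,\dots$ put $\pi=L^2/\sqrt D$ and make $\lceil c_0L\rceil$ independent \emph{trials}. In each trial, include every index in $S$ independently with probability $\pi$, compute $(\tilde A,\lambda')=\textsc{Sketch}(\bK_{SS}/\pi,D)$, and let $\Pi$ project onto the range of $\tilde A$, padded with zeros.
\begin{itemize}
\item Reject $q$ if $Z(\Pi)>\pi D$ in at least half of the trials.
\item Otherwise accept $q$ if $D\ge L\sqrt n$, or if $\lambda'\le\eta D/(32B)$ in at least three quarters of the trials.
\end{itemize}
\end{enumerate}
\textbf{Output:} At the first accepted $q$, return $f_\tau$ from \eqref{eq:est} and its fitted values $\hat g$. Here $\tau$ minimizes
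\[
\|r_t(\tK)Y\|^2+3\tr\bigl(I-r_t(\tK)^2\bigr)
\]
over $t\in\{1,2,4,\dots\}$ with $t\le T$ and $t(\cN_{\tK}(t)+1)\le B$.
\end{algorithm}

Testing all scales on a logarithmic grid is the idea of \citet{NM26}. Here it decides when the sketch stops growing, which is what determines the cost. The final choice of $\tau$ is a Mallows-type criterion and needs no further evaluations.

\section{Main Results}\label{sec:main}

Our first result holds for a fixed design and makes no assumption on the spectrum or the target.

\begin{theorem}\label{thm:oracle}
Suppose Assumption~\ref{ass:noise} holds. There are $C$ and $n_0$, depending only on $Q$, such that for $n\ge n_0$ the following statements hold together with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{alg:main} satisfies $\|\hat g-g\|_n^2\le C(\cR_*+\sigma^2L/n)$.
\item[(b)] For every $t\in\cT$ with $t\le s$,
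\[
\|\hat g-g\|_n^2\le C\Bigl(\|r_t(\bK)g\|_n^2+\Bigl(\frac1s\sum_{j<t}\|r_j(\bK)g\|_n\Bigr)^2+\frac{\sigma^2(\hN(t)+L)}n\Bigr).
\]
\item[(c)] The cost is at most $CnL^7\bigl(d_*+\hN(s)+\min\{\sqrt{D_B},n^{1/4}\}\bigr)$.
\end{enumerate}
\end{theorem}

Since $\hN(1)\le1$, the choice $s=1$ gives the cost $\widetilde O(nd_*+n^{5/4})$. Part (b) serves to go beyond the saturation of ridge regression.

For the rates, let the pairs $(x_i,y_i)$ be i.i.d., with design distribution $\rho_x$ and covariance operator $\Sigma=\EE[K(x,\cdot)\otimes K(x,\cdot)]$ on $\cH$.

\begin{assumption}[Source Condition]\label{ass:source}
For some $r\ge1/2$ we have $g^*=\Sigma^{r-1/2}h$ with $\|h\|_\cH\le R$.
\end{assumption}

\begin{assumption}[Effective Dimension]\label{ass:dim}
For some $b\in(0,1]$ we have $\cN_\Sigma(t)\le C_bt^b$ for all $t>0$.
\end{assumption}

The minimax rate under these conditions is $n^{-2r/(2r+b)}$ \citep{CDV07,BM18}.

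\begin{theorem}\label{thm:rates}
Let $\nu\in[1,\infty]$. Run Algorithm~\ref{alg:main} with $B=n$ and
\[
s=1\ \text{ if }\nu=1,\qquad s=n^{\nu/(2\nu+b)}\ \text{ if }1<\nu<\infty,\qquad s=\sqrt n\ \text{ if }\nu=\infty .
\]
Suppose Assumptions~\ref{ass:noise}, \ref{ass:source} and~\ref{ass:dim} hold with $r\le\nu$, and let $\delta\in(0,1)$. For $n\ge n_0$, with probability at least $1-\delta$,
\[
\|f_\tau-g^*\|_{L^2(\rho_x)}^2+\|\hat g-g\|_n^2\le Cn^{-\frac{2r}{2r+b}},
\]
and the cost is at most $Cn^{1+\theta}\log^7n$, where
\[
\theta=\max\Bigl\{\frac b{2r+b},\ \frac{b\nu}{2\nu+b}\Bigr\}
\]
and the second entry is read as $b/2$ for $\nu=\infty$. The constants $C$ and $n_0$ depend only on $\sigma,Q,R,C_b,r,b,\delta$.
\end{theorem}

\paragraph{Discussion.}
For $\nu=1$ and $\nu=\infty$ the algorithm uses none of $r,b,R,C_b$. The case $\nu=\infty$ covers the whole smoothness range of \citet{NM26}. For $\nu=1$ the cost is that of a Nystr\"om estimator tuned with the true $r$. For example, at $r=b=1$ it is $\widetilde O(n^{4/3})$, whereas a sketch that covers all $r\ge1/2$ costs $n^{3/2}$. The tests do not affect the exponent because $\sqrt{D_B}\lesssim n^{b/(2+2b)}\le n^{b/(2+b)}$. The theorems apply in particular to bounded random feature kernels and neural tangent kernels, with the weights held fixed.

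\section{Lower Bounds}\label{sec:lower}

Let $\mathcal P(r,b)$ be the set of kernels and distributions that satisfy Assumptions~\ref{ass:source} and~\ref{ass:dim} with $R=1$, $C_b=3$ and standard Gaussian noise. These sets decrease in $r$.

\begin{theorem}\label{thm:classes}
Fix $r\ge1/2$, $b\in(0,1]$ and $C_0\ge1$. There is $c>0$ such that the following holds for all large $n$. Suppose that on every element of $\mathcal P(r,b)$, with probability at least $0.9$, an algorithm achieves $\|\hat g-g\|_n^2\le C_0n^{-2r/(2r+b)}$ at cost at most $\mathcal C$. Then
\[
\mathcal C\ge c\,n^{1+\frac{b(r\vee1)}{2r+b}} .
\]
\end{theorem}

An algorithm that adapts over $[1/2,\nu]$ must be rate optimal both on $\mathcal P(r,b)$ and on its subset $\mathcal P(\nu,b)$. Applying the theorem to both sets shows that the exponent $\theta$ of Theorem~\ref{thm:rates} cannot be improved. For $\nu=\infty$, let a finite $\nu$ tend to infinity.

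We now turn to the oracle inequality, with the horizon $B=n^{12}$. An algorithm is \emph{$C_0$-adaptive} on a family of fixed-design instances if, on each of them, with probability at least $0.9$,
\[
\|\hat g-g\|_n^2\le C_0\bigl(\cR_*+\sigma^2\log(n)/n\bigr).
\]

\begin{theorem}\label{thm:price}
There is an absolute constant $c>0$ such that the following holds for all large $n$ and $1\le C_0\le n^{1/4}$.
\begin{enumerate}
\item[(a)] Let $\log^2n\le p\le c\sqrt n/C_0$ be an integer. Suppose an algorithm is $C_0$-adaptive on all instances with standard Gaussian noise and $\operatorname{rank}\bK\le2p$. Then on one of them with $g=0$, its cost exceeds
\[
\frac{c\,n\sqrt p}{C_0\log^2n}
\]
with probability at least $1/2$. For fixed $C_0$ and the largest $p$, this is of order $n^{5/4}/\log^2n$.
\item[(b)] Suppose an algorithm is not told $\sigma$ and is $C_0$-adaptive on all instances with Gaussian noise of variance $1$ or $2$. Then on one of them with $g=0$, its cost exceeds $cn^2/(C_0\log n)^2$ with probability at least $1/2$.
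\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
For $g=0$ we have $d_*\le1$, so both bounds measure the price of adaptation alone. In (a) we have $D_B\le2p+1$, so the last term of Theorem~\ref{thm:oracle}(c) is sharp over its whole range. Part (b) applies to hold-out, cross-validation and generalized cross-validation, combined with any sketching or search strategy. To satisfy the oracle inequality they must read the whole Gram matrix, up to logarithmic factors, on an instance where Algorithm~\ref{alg:main} reads $\widetilde O(n^{5/4})$ entries.

The hard alternatives in Theorem~\ref{thm:price} place the signal on polynomially small eigenvalues and lie far outside the unit ball of $\cH$. This is consistent with Theorem~\ref{thm:rates}. All our lower bounds charge the evaluations needed to produce fitted values.

\section*{Conclusion}

A multi-scale discrepancy principle does not need the full sample at the scales that it only tests. This observation leads to the optimal number of kernel evaluations, up to logarithms, for minimax adaptation and for oracle inequalities. Two questions remain open.

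\begin{itemize}
\item \textbf{Arithmetic cost.} With dense linear algebra, Algorithm~\ref{alg:main} takes $\widetilde O(nq^2+nD^{3/2})$ operations, where $q$ and $D$ are the largest values reached. We do not know whether this can be reduced to the number of evaluations. Our constants and logarithms are chosen for the proofs, and we report no experiments.
\item \textbf{Approximate noise level.} The price of adaptation is $n^{5/4}$ for known $\sigma$ and $n^2$ if $\sigma^2$ is known up to a factor two. It would be useful to know the exact trade-off in between.
\end{itemize}

\appendix
\section{Proofs of the Main Results}

\paragraph{Notation.}
The constants $C,c>0$ may change from line to line and depend only on the parameters named in the theorem being proved. The sample size is always assumed large enough.

\subsection{Proof Organization and the Good Event}

Section~\ref{app:oracle} shows that the algorithm accepts a sketch whose bias is small and rejects one whose bias is large and removable. This gives Theorem~\ref{thm:oracle}. Section~\ref{app:rates} passes to random design, and Sections~\ref{app:classes} and~\ref{app:price} prove the lower bounds. Auxiliary results are collected in Appendix~\ref{app:tech}.

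Until the end of Section~\ref{app:oracle} we take $\sigma=1$. Let $t_*$ attain $\cR_*$, so that
\[
d_*=\|(I+t_*\bK)^{-1}g\|^2+\hN(t_*).
\]
For a given budget $q$, let $\Delta=Hg$ be the bias vector. It depends on the sketch, but not on the noise or the trials.

Draw in advance all sketches and trials, for all $q<n$ and $D\le\max\{q,2L\sqrt n\}$. There are $O(L^3)$ of them, and they are independent of $\epsilon$. The following events hold together with probability at least $1-1/n$.

\begin{enumerate}
\item[(E1)] Every sketch satisfies Proposition~\ref{prop:sketch}, and every subsample has at most $2\pi n$ elements.
\item[(E2)] We have $\max_i|(H\epsilon)_i|\le L/2$. For every projection $\Pi$ of a trial,
\[
\bigl|Z(\Pi)-\|\Pi\Delta\|^2\bigr|\le\tfrac12\|\Pi\Delta\|^2+\tfrac14\pi D .
\]
The same holds for $\Pi=I$ with $L\sqrt n$ in place of $\pi D$.
\item[(E3)] For every $\tK$ and every dyadic $t\le B$, with $r_t=r_t(\tK)$ and $V_t=\tr(I-r_t^2)$,
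\[
2|\ip{r_t^2g}\epsilon|\le\tfrac12\|r_tg\|^2+CL,\qquad \epsilon^\top(I-r_t^2)\epsilon\le2V_t+CL .
\]
\item[(E4)] Below we name, for each pair $(q,D)$, at most four events concerning a single trial. Each has probability at least $7/8$ given $\tK$. Each of them occurs in more than three quarters of the trials.
\end{enumerate}

Indeed, the size bound in (E1) is Chernoff's inequality, since $\pi n\ge L^{3/2}$. Event (E4) follows from Hoeffding's inequality for large $c_0$, and (E3) from Proposition~\ref{prop:conc}(a). For (E2), write
\[
Z(\Pi)-\|\Pi\Delta\|^2=2\ip{H\Pi\Delta}\epsilon+\epsilon^\top H\Pi H\epsilon-\tr(H\Pi H).
\]
By Proposition~\ref{prop:conc}(a), its absolute value is at most $\frac12\|\Pi\Delta\|^2+C(\sqrt{L\operatorname{rank}\Pi}+L)$. In a trial, $\operatorname{rank}\Pi\le CDL^2$ and $\pi D=L^2\sqrt D$. For $\Pi=I$ the rank is $n$. This gives (E2) for large $n$. We work on these events from now on.

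We record two facts. First, for $t\le T$ we have $t\lambda\le\eta$, so the resolvent identity gives
\begin{equation}\label{eq:resolvent}
\|(I+t\tK)^{-1}g-(I+t\bK)^{-1}g\|\le\eta\,\|(I+t\bK)^{-1}g\| .
\end{equation}
Second, $\bK_{SS}/\pi$ has the same nonzero eigenvalues as $\bK^{1/2}\operatorname{diag}(\mathbf 1_S/\pi)\bK^{1/2}$, whose mean is $\bK$. By concavity, $\EE\,\cN_{\bK_{SS}/\pi}(t)\le\hN(t)$. Markov's inequality and Proposition~\ref{prop:sketch} give, for $t\in\{t_*,t_B\}$,
\begin{equation}\label{eq:level}
D\ge16\hN(t)\quad\Longrightarrow\quad\PP(\lambda'\le\eta/t)\ge7/8 .
\end{equation}
These are two of the events in (E4).

\subsection{Proving the Oracle Inequality}\label{app:oracle}

\begin{proposition}\label{prop:accept}
Every budget $q\ge\max\{17d_*,\hN(s)\}$ is accepted. For every budget, the scales visited in step~3 satisfy $D\le\max\{q,\min\{64D_B,2L\sqrt n\}\}$.
\end{proposition}

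\begin{proof}
We may assume $q<n$. Since $q\ge\hN(t_*)\vee\hN(s)$, (E1) gives $T\ge t_*\vee s$. By \eqref{eq:resolvent},
\[
\|\Delta\|^2\le(1+\eta)^2\|(I+t_*\bK)^{-1}g\|^2\le q/16 .
\]
By (E2), $Z(I)\le\max\{q,L\sqrt n\}$. If $|(HY)_i|>L$, then $|(HY)_i|\le2|\Delta_i|$, so the last statistic in step~2 is at most $4\|\Delta\|^2\le q$.

In a trial, Markov's inequality gives $\|\Delta_S\|^2\le\pi D/2$ with probability at least $7/8$. In that case (E2) gives $Z(\Pi)\le\pi D$, because $\|\Pi\Delta\|\le\|\Delta_S\|$. By (E4), no scale rejects.

For the second claim, let $D\ge32D_B$. By \eqref{eq:level} and (E4), three quarters of the trials have $\lambda'\le\eta/t_B=\eta D_B/B\le\eta D/(32B)$. So the loop ends at the latest at the first $D\ge\min\{32D_B,L\sqrt n\}$.
\end{proof}

\begin{proposition}\label{prop:reject}
If $q<\hN(t_*)$ and $\|\Delta\|^2>10^4d_*$, then $q$ is rejected.
\end{proposition}

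\begin{proof}
Write $t=t_*$ and $N=\hN(t)+1$. Then $q<d_*$ and $N\le2d_*$.

\textbf{Large scales and large entries.}
If $16N>L\sqrt n$, then $L\sqrt n\le32d_*$ and (E2) gives
\[
Z(I)\ge\tfrac12\|\Delta\|^2-8d_*>\max\{q,L\sqrt n\}.
\]
So step~2 rejects. If $|\Delta_i|>2L$, then $|(HY)_i|>L$ and $(HY)_i^2\ge\Delta_i^2/2$. Hence step~2 also rejects if such entries carry half of $\|\Delta\|^2$. We may therefore assume
\begin{equation}\label{eq:flat}
16N\le L\sqrt n,\qquad\sum_i\Delta_i^2\,\mathbf 1\{|\Delta_i|\le2L\}\ge\tfrac12\|\Delta\|^2 .
\end{equation}

\textbf{A fine enough scale is visited.}
Let $D_1$ be the first scale that is at least $16N$, so that $D_1<32N$. Unless $q$ has already been rejected, one of two things happens. Either step~3 reaches $D_1$, and \eqref{eq:level} applies. Or it reaches a scale $D<16N\le L\sqrt n$ at which three quarters of the trials have
\[
\lambda'\le\frac{\eta D}{32B}\le\frac{\eta N}B\le\frac\eta t .
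\]
In both cases it visits a scale $D\le64d_*$ at which $\lambda'\le\eta/t$ in at least three quarters of the trials. We show that this scale rejects.

\textbf{The bias is close to a regular vector.}
Put $\Delta_0=(I+T\bK)^{-1}g$, $w=t\bK^{1/2}(I+t\bK)^{-1}\Delta_0$ and $v=\bK^{1/2}w$. Then $\Delta_0-v=(I+t\bK)^{-1}\Delta_0$ has norm at most $\sqrt{d_*}\le\|\Delta\|/100$. By \eqref{eq:resolvent}, $\|\Delta-\Delta_0\|\le\eta\|\Delta_0\|$ and $\|\Delta_0\|\le\|\Delta\|/(1-\eta)$. Consequently
\[
\|\Delta-v\|\le0.021\|\Delta\|,\qquad\|w\|\le\tfrac12\sqrt t\,\|\Delta_0\|\le0.51\sqrt t\,\|\Delta\| .
\]

\textbf{The trials detect it.}
Let $X=\sum_{i\in S}\Delta_i^2\mathbf 1\{|\Delta_i|\le2L\}$. By \eqref{eq:flat}, $\EE X\ge\pi\|\Delta\|^2/2\ge\pi D\ge L^4$, and $\operatorname{Var}X\le4L^2\EE X$. By the inequalities of Chebyshev and Markov, with probability at least $7/8$,
\begin{equation}\label{eq:trial}
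\|\Delta_S\|^2\ge\tfrac14\pi\|\Delta\|^2,\qquad\|(\Delta-v)_S\|\le4\sqrt\pi\,\|\Delta-v\| .
\end{equation}
By (E4), more than half of the trials satisfy both \eqref{eq:trial} and $\lambda'\le\eta/t$. In such a trial $\bK_{SS}\preceq\pi(\tilde A+\lambda'I)$, and $I-\Pi$ annihilates the range of $\tilde A$. Hence
\[
\|(I-\Pi)v_S\|\le\sqrt{\pi\lambda'}\,\|w\|\le0.051\sqrt\pi\,\|\Delta\| .
\]
Together with \eqref{eq:trial}, this gives $\|(I-\Pi)\Delta_S\|\le\frac14\sqrt\pi\|\Delta\|$. Therefore
\[
\|\Pi\Delta\|^2=\|\Delta_S\|^2-\|(I-\Pi)\Delta_S\|^2\ge\tfrac16\pi\|\Delta\|^2 .
\]
Since $\|\Delta\|^2>150D$, (E2) gives $Z(\Pi)\ge\pi\|\Delta\|^2/12-\pi D/4>\pi D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Consider the accepted sketch, and write $r_t=r_t(\tK)$. Call $t$ a \emph{candidate} if it enters the minimization that defines $\tau$. Since $\cN_{\tK}\le\hN$, every $t\in\cT$ with $t\le T$ is a candidate. Also $T\ge s\ge1$.

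\textbf{The choice of $\tau$.}
We have
\[
\|r_tY\|^2-\|\epsilon\|^2=\|r_tg\|^2+2\ip{r_t^2g}\epsilon-\epsilon^\top(I-r_t^2)\epsilon .
\]
By (E3), the criterion minus $\|\epsilon\|^2$ therefore lies between $\frac12\|r_tg\|^2+V_t-CL$ and $\frac32\|r_tg\|^2+3V_t+CL$. Moreover, $\hat g-g=-r_\tau g+(I-r_\tau)\epsilon$ and $(I-r_\tau)^2\preceq I-r_\tau^2$. Finally, $1-r_t(x)^2\le\min\{1,2tx\}\le3tx/(1+tx)$ gives $V_t\le3\cN_{\tK}(t)$. Hence, for every candidate $t$,
\begin{equation}\label{eq:select}
\|\hat g-g\|^2\le C\bigl(\|r_t(\tK)g\|^2+\hN(t)+L\bigr).
\end{equation}

\textbf{Part (a).}
We use $r_t(x)\le(1+tx)^{-1}$. If $t_*\le T$, take $t=t_*$ in \eqref{eq:select} and apply \eqref{eq:resolvent}.

If $t_*>T$, then $\lambda>\eta/t_*$, so (E1) forces $\hN(t_*)>q$. Since $q$ was accepted, Proposition~\ref{prop:reject} gives $\|\Delta\|^2\le10^4d_*$. The largest dyadic $t\le T$ is a candidate, and it satisfies $\|r_t(\tK)g\|\le2\|\Delta\|$ and $\hN(t)\le d_*$. Now \eqref{eq:select} gives (a).

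\textbf{Part (b).}
Such a $t$ is a candidate, and $\|\bK-\tK\|\le\lambda\le1/s$. Insert into \eqref{eq:select} the identity
\[
r_t(\tK)-r_t(\bK)=\sum_{j<t}r_{t-1-j}(\tK)\,(\bK-\tK)\,r_j(\bK).
\]

\textbf{Part (c).}
By Proposition~\ref{prop:accept}, the final budget is at most $\bar q=C(d_*+\hN(s)+L^4)$. The sketches of $\bK$ cost at most $Cn\bar qL^2$ in total. One trial costs at most $C\pi nDL^2=Cn\sqrt DL^4$, and there are $O(L)$ trials per scale. Summing over the dyadic scales and the $O(L)$ dyadic budgets, the trials cost at most
\[
CnL^5\sqrt{\bar q}+CnL^6\min\{\sqrt{D_B},\sqrt L\,n^{1/4}\}.
\]
Since $D_B\ge1$, this proves (c).
\end{proof}

\subsection{Proving the Rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $t_a=n^{1/(2a+b)}$ for $a\ge1/2$. By concavity, $\EE\hN(t)\le\cN_\Sigma(t)$. So with probability at least $1-\delta/2$, Proposition~\ref{prop:source} holds and $\hN(t)\le Ct^b$ for the four values $t\in\{t_{1/2},t_1,t_r,s\}$. Fix such a design and apply Theorem~\ref{thm:oracle}. Since $t_a^{1+b}\le n$, the set $\cT$ contains a time between $ct_a$ and $t_a$ for $a\in\{1,r\}$.

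\textbf{Empirical risk.}
Proposition~\ref{prop:source}(a) gives
\begin{equation}\label{eq:dstar}
d_*\le Cn^{b/(2(r\wedge1)+b)} .
\end{equation}
For $r\le1$ the claim follows from Theorem~\ref{thm:oracle}(a).

For $r>1$, take $t\in\cT$ with $ct_r\le t\le t_r$. Then $t\le s$. By Proposition~\ref{prop:source}(b),
\[
\|r_t(\bK)g\|_n^2\le C(t_r^{-2r}+n^{-1}),\qquad\sum_{j<t}\|r_j(\bK)g\|_n\le C\bigl(1+\sqrt{t/n}\bigr)\le C .
\]
Since $s^{-2}\le t_r^{-2r}$ for $r\le\nu$, the claim follows from Theorem~\ref{thm:oracle}(b).

\textbf{Cost.}
If $t_B\le t_{1/2}$, then $D_B\le\hN(t_{1/2})+1$. Otherwise $D_B=n/t_B\le n/t_{1/2}$. In both cases $D_B\le Cn^{b/(1+b)}$, so $\sqrt{D_B}\le Cn^{b/(2+b)}\le Cn^\theta$. By \eqref{eq:dstar} and the choice of $s$, also $d_*+\hN(s)\le Cn^\theta$.

\textbf{Population risk.}
From \eqref{eq:est}, $\|f_\tau\|_\cH=\|GY\|_n$ with $G=\tK^{1/2}\phi_\tau(\tK)$. Since $\bK\preceq\tK+\lambda I$ and $G^2\preceq\tau(I-r_\tau(\tK))$, we have $\|G\bK^{1/2}\|^2\le1+\lambda\tau\le2$. Also $g=\bK^{1/2}w$ for some $w$ with $\|w\|_n\le\|g^*\|_\cH\le R$. By (E3) and $\tau(\cN_{\tK}(\tau)+1)\le n$,
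\[
\|G\epsilon\|_n^2\le C\tau(V_\tau+L)/n\le CL .
\]
Thus $\|f_\tau-g^*\|_\cH^2\le C\log n$. By Proposition~\ref{prop:conc}(c), with probability at least $1-\delta/4$,
\[
\|f_\tau-g^*\|_{L^2(\rho_x)}^2\le2\|\hat g-g\|_n^2+C\log^2(n)/n .
\]
The last term is negligible because $b>0$.
\end{proof}

\subsection{Proving the Lower Bound for Known Smoothness}\label{app:classes}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
We use a block kernel, as do \citet{CMS15} and \citet{FWY19}, but with blocks of two sizes. The input space has $2k$ points. Of these, $k$ have mass $1/(3k)$ and $k$ have mass $2/(3k)$; we call these the two \emph{types}. Let
\[
K(x,x')=\tfrac12\bigl(1+k^{1-1/b}\,\mathbf 1\{x=x'\}\bigr),\qquad\lambda=\tfrac13k^{-1/b}.
\]
The integral operator on $L^2(\rho_x)$ is $\mathcal Lf(x)=\frac12(\EE f+a_xf(x))$, where $a_x\in\{\lambda,2\lambda\}$ according to the type. Its top eigenvalue $\mu$ lies in $[1/2,1]$, and all others lie in $[\lambda/2,\lambda]$. Hence $\cN_\Sigma(t)\le t^b+2k(t\lambda)^b\le3t^b$. The source condition reads $\|\mathcal L^{-r}g^*\|_{L^2(\rho_x)}\le1$.

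\textbf{The target.}
In both of the following cases, $g^*$ takes one value on each type. Let $\gamma$ be the gap between the two values.

For $r\le1$ let $g^*=\pm(\lambda/2)^r$ according to the type. Then $\gamma=2(\lambda/2)^r$.

For $r>1$ let $g^*=2^{-r}\psi$, where $\psi>0$ is the normalized top eigenfunction. It satisfies $\psi(x)=\EE\psi/(2\mu-a_x)$. The denominator lies in $[1/3,2]$, so $1/3\le\EE\psi\le1$ and $\lambda/12\le2^r\gamma\le9\lambda$.

In both cases the instance belongs to $\mathcal P(r,b)$, and $\gamma$ is of order $k^{-(r\vee1)/b}$. Choose $k=\lfloor cn^{b(r\vee1)/(2r+b)}\rfloor$ with $c$ so small that $\gamma^2/64>C_0n^{-2r/(2r+b)}$. For large $n$ we have $\gamma\le1/60$.

\textbf{A single observation.}
Call $i$ \emph{bad} if it occurs in more than $k/10$ off-diagonal requests, or if $|\hat g_i-g_i|\ge\gamma/2$. Consider an auxiliary run in which all off-diagonal requests involving $i$ are answered by $1/2$, and $y_i$ is replaced by an independent label of the first type. The diagonal of $K$ is constant, so this run is independent of $x_i$. Hence $i$ is bad in it with probability at least $1/3$.

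The two labels can be coupled to agree with probability at least $1-\gamma$. With probability at least $14/15$, the input $x_i$ differs from the first $\lfloor k/10\rfloor$ inputs with which the auxiliary run compares it. If both happen, the two runs agree until they stop or make a further request involving $i$. So in the real run
\[
\PP(i\text{ is bad})\ge\tfrac13-\tfrac1{15}-\gamma\ge\tfrac14 .
\]

\textbf{Conclusion.}
It follows that at least $n/8$ indices are bad with probability at least $1/7$. But if the cost is at most $nk/320$ and $\|\hat g-g\|_n^2<\gamma^2/64$, fewer than $n/16+n/16$ indices are bad. As $6/7<0.9$, we must have $\mathcal C>nk/320$.
\end{proof}

\subsection{Proving the Price of Adaptation}\label{app:price}

The idea is to cover the informative part of the kernel by a much larger random part of rank $p$. Inputs are pairs $x=(v,u)$ of unit vectors in $\mathbb R^p$, and
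\begin{equation}\label{eq:mask}
K(x,x')=\frac{\ip v{v'}+\vartheta\ip u{u'}}{1+\vartheta},\qquad\vartheta=n^{-8}.
\end{equation}
The \emph{masks} $v_1,\dots,v_n$ are uniform on the sphere and independent of everything else. Let $k=\lfloor cp/\log n\rfloor$, and let $\cG$ be the event that the Gram matrix of any $k+1$ masks has smallest eigenvalue at least $3/4$. By Proposition~\ref{prop:conc}(d), $\PP(\cG^c)\le2e^{-cp}=o(1/n)$ for $p\ge\log^2n$. Proposition~\ref{prop:mask} makes precise in what sense the masks hide the $u_i$. We write $\xi=Cn^{-3}$ for the error in that proposition.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $\mathcal C$ be the claimed lower bound. Suppose that on every instance of the family with $g=0$, the cost is at most $\mathcal C$ with probability at least $1/2$. Stop the algorithm if it attempts to exceed $\mathcal C$ requests, and ignore diagonal and repeated requests. Let $\cA$ be the event that it finishes by itself with $\|\hat g\|^2\le2C_0(1+\log n)$. For $g=0$ we have $d_*\le1$, so
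\begin{equation}\label{eq:null}
\PP_0(\cA)\ge0.4
\end{equation}
under any mixture $\PP_0$ of such instances.

The alternatives below have $\sigma=1$, $\|g\|^2\ge20C_0p$ and $n\|g^*\|_\cH^2\le n^{10}$. A dyadic $t\in[n^{10},2n^{10}]$ is admissible and satisfies
\[
\|(I+t\bK)^{-1}g\|^2\le\frac{n\|g^*\|_\cH^2}{4t}\le1 .
\]
So $d_*\le2p+1$, and adaptivity requires $\|\hat g-g\|^2\le3C_0p$. This fails on $\cA$. It therefore suffices to show that $\cA$ has probability at least $0.11$ under a mixture of alternatives.

We use Proposition~\ref{prop:mask} as follows. Fix $Y$ and the internal randomness. For each ordered list $E$ of pairs, the event that the run requests exactly $E$ and ends in $\cA$ is a condition on the kernel values on $E$ alone. The same is true of the event that the run begins with $E$. So the proposition applies to each $E$ separately, and we may then sum over $E$.

\medskip
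\textbf{Part (b).}
Let $p=\lfloor n/(40C_0)\rfloor$, so that we may take $\mathcal C=k^2/2$. Let $a_i$ be independent standard Gaussian variables clipped to $[-A,A]$, where $A=3\sqrt{\log n}$. Put
\[
u_i=\bigl(a_i/A,\ \sqrt{1-a_i^2/A^2},\ 0,\dots,0\bigr).
\]
Under $\PP_0$ let $g^*=0$ and $\sigma^2=2$. Under $\PP_1$ let $g^*(x_i)=a_i$ and $\sigma^2=1$. Then $\|g^*\|_\cH^2\le2A^2/\vartheta$, and $\|g\|^2\ge n/2\ge20C_0p$ with probability $1-o(1)$.

The two laws of $Y$ differ by $o(1)$ in total variation. Case (ii) of Proposition~\ref{prop:mask} gives, for all $u$ and $u'$,
\[
\PP(\cA\mid Y,u')\ge(1-\xi)\,\PP(\cA\cap\cG\mid Y,u).
\]
Integrating and using \eqref{eq:null}, we get $\PP_1(\cA)\ge0.4-o(1)$.

\medskip
\textbf{Part (a).}
Let the $u_i$ be independent and uniform on $\{\pm e_1,\dots,\pm e_p\}$. Under $\PP_0$ let $g^*=0$. For $\zeta\in\{\pm1\}^p$ let $\PP_\zeta$ have
\[
g^*(x)=\gamma\ip\zeta u,\qquad\gamma^2=20C_0p/n .
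\]
Then $\|g\|^2=20C_0p$ and $\|g^*\|_\cH^2\le2\gamma^2p/\vartheta$, as required. Put $\beta=2\gamma\sqrt{\log n}$ and $m=\lfloor c\sqrt p/\beta^2\rfloor$. We may take $\mathcal C=mk/2$.

\emph{Step 1: the labels alone carry little information.}
We have $d\PP_\zeta/d\PP_0=\Lambda(Y)\prod_i\ell_i$, where
\[
\Lambda(Y)=\prod_ie^{-\gamma^2/2}\cosh(\gamma y_i),\qquad\ell_i=1+\ip\zeta{u_i}\tanh(\gamma y_i).
\]
Let $\PP'_\zeta$ be the probability measure with density $\prod_i\ell_i$. Since $\EE_0\Lambda^2=\cosh^n(\gamma^2)\le e^{n\gamma^4/2}$ and $n\gamma^4\le400c^2$, the distance between $\PP_\zeta$ and $\PP'_\zeta$ in total variation is at most $0.05$ for small $c$.

From now on condition on the internal randomness and on a vector $Y$ with $\max_i|y_i|\le2\sqrt{\log n}$. This restriction discards probability $o(1)$, and it gives $|\ell_i-1|\le\beta$. Under $\PP'_\zeta$ the $u_i$ are then independent with probabilities $\ell_i/(2p)$.

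\emph{Step 2: only frequently requested points matter.}
As soon as an index $i$ has occurred in $k$ requests, we \emph{disclose} $u_i$. The list $E$ determines the set $\mathcal D$ of disclosed indices, and $|\mathcal D|\le2\mathcal C/k=m$. Put $W_\zeta=\prod_{i\in\mathcal D}\ell_i$.

Fix $E$ and $(u_i)_{i\in\mathcal D}$. Apply case (i) of Proposition~\ref{prop:mask}, and average the undisclosed $u'_i$ under $\PP'_\zeta$ and the undisclosed $u_i$ under $\PP_0$. Summing over $E$ and the disclosed values gives
\begin{equation}\label{eq:weight}
\PP'_\zeta(\cA)\ge(1-\xi)\,\EE_0[\mathbf 1_{\cA\cap\cG}W_\zeta].
\end{equation}

\emph{Step 3: disclosed values are nearly uniform under $\PP_0$.}
Let $\mathcal F$ be the record of the requested pairs and disclosed values just before $u_i$ is disclosed. At this moment every undisclosed index, including $i$, lies in at most $k$ pairs. Case (i) gives, for all values $a$ and $a'$,
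\[
\PP_0(u_i=a\mid\mathcal F)\ge(1-\xi)\,\PP_0(u_i=a',\cG\mid\mathcal F).
\]
Averaging over $a'$ shows that the conditional law of $u_i$ is within $\xi+\PP_0(\cG^c\mid\mathcal F)$ of the uniform law.

Let $\PP^\circ$ be the law of the record obtained by making each disclosure exactly uniform and keeping all other transition probabilities. Coupling step by step, $\PP^\circ$ and $\PP_0$ differ by at most $m(\xi+\PP(\cG^c))=o(1)$ in total variation.

\emph{Step 4: $m$ disclosures are not enough.}
Let $\zeta,\zeta'$ be independent and uniform, and put $\bar W=\EE_\zeta W_\zeta$. Then $\EE^\circ\bar W=1$. Each disclosure multiplies $W_\zeta W_{\zeta'}$ by a factor with conditional mean
\[
1+\tanh^2(\gamma y_i)\ip\zeta{\zeta'}/p\le1+\beta^2|\ip\zeta{\zeta'}|/p .
\]
The variable $\ip\zeta{\zeta'}/\sqrt p$ is sub-Gaussian, and $m\beta^2\le c\sqrt p$. So for small $c$,
\[
\EE^\circ\bar W^2\le\EE\exp\bigl(c|\ip\zeta{\zeta'}|/\sqrt p\bigr)\le1.01 .
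\]
By Chebyshev's inequality and Step~3, $\PP_0(\bar W<1/2)\le0.04+o(1)$.

Now average \eqref{eq:weight} over $\zeta$, $Y$ and the internal randomness. With \eqref{eq:null} and Step~1 we obtain
\[
\EE_\zeta\PP_\zeta(\cA)\ge\tfrac12(0.4-0.04)-0.05-o(1)=0.13-o(1).\qedhere
\]
\end{proof}

\section{Technical Inequalities}\label{app:tech}

\subsection{Operator Inequalities}

\begin{proposition}\label{prop:sketch}
Let $A\succeq0$ have at most $n$ rows and trace at most $B$, and let $q\ge1$. With probability at least $1-B^{-5}$, Algorithm~\ref{alg:sketch} returns $\tilde A$ and $\lambda$ such that $0\preceq A-\tilde A\preceq\lambda I$, and $\lambda\le\eta/t$ for every $t\in[1,B]$ with $\cN_A(t)\le q$.
\end{proposition}

\begin{proof}
Consider round $j$, and write $E=E_{j-1}$, $\mu=\lambda_j$. Let $e_i$ be the columns of $E^{1/2}$. Let $\hat E$ be the average of $\tr(E)\,e_ie_i^\top/\|e_i\|^2$ over the indices drawn in this round. The matrix
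\[
(E+\mu I)^{-1/2}(\hat E+\mu I)(E+\mu I)^{-1/2}
\]
is an average of independent positive semidefinite matrices with mean $I$ and norm at most $4q'+1$. By Proposition~\ref{prop:conc}(b), $\hat E+\mu I\succeq(E+\mu I)/2$ with probability at least $1-B^{-6}$.

Let $P$ project onto the range of $\hat E$. Then $I-P\preceq\mu(\hat E+\mu I)^{-1}$. Since Schur complements compose,
\[
E_j=E^{1/2}(I-P)E^{1/2}\preceq2\mu E(E+\mu I)^{-1}.
\]
Thus $\|E_j\|\le2\lambda_j$ and $\lambda_{j+1}\le\lambda_j\,\cN_A(1/\lambda_j)/(2q')$.

Let $\cN_A(t)\le q$. As long as $\lambda_j\ge\eta/(2t)$, we have $\cN_A(1/\lambda_j)\le2q/\eta=q'$, and so $\lambda_{j+1}\le\lambda_j/2$. The $\lambda_j$ are nonincreasing and $\lambda_1\le B$. After $\lceil c_0L\rceil$ rounds, $2\lambda_j\le\eta/t$.
\end{proof}

\begin{proposition}\label{prop:source}
Under Assumptions~\ref{ass:source} and~\ref{ass:dim}, with probability at least $1-\delta/4$, the following holds for all integers $1\le t\le n^{1/(1+b)}$:
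\begin{enumerate}
\item[(a)] $\|(I+t\bK)^{-1}g\|_n\le Ct^{-(r\wedge1)}$;
\item[(b)] $\|r_t(\bK)g\|_n\le C\bigl(t^{-r}+(nt)^{-1/2}\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The argument is standard; see \citet{GLZ17} and \citet{BM18}. Let $\hS$ be the empirical covariance operator, $U=\Sigma-\hS$, $\Sigma_t=\Sigma+t^{-1}I$ and $\hS_t=\hS+t^{-1}I$. For any bounded function $F$ we have $\|F(\bK)g\|_n=\|\hS^{1/2}F(\hS)g^*\|_\cH$.

The quantity $\Theta_t=t\|\Sigma_t^{-1/2}U\|_{\rm HS}^2$ increases in $t$, and $\EE\Theta_t\le t\cN_\Sigma(t)/n\le C_b$ at $t=n^{1/(1+b)}$. Also $\EE\|U\|_{\rm HS}^2\le1/n$. By Markov's inequality we may assume $\|U\|_{\rm HS}\le Cn^{-1/2}$ and $\Theta_t\le C$ for all $t$ in question. The identity
\[
\hS_t^{-1}\Sigma_t=I+\Sigma_t^{-1}U+\hS_t^{-1}U\Sigma_t^{-1}U
\]
gives $\|\hS_t^{-1}\Sigma_t\|\le1+\sqrt{\Theta_t}+\Theta_t\le C$. By the Cordes inequality, $\|\hS_t^{-a}\Sigma^a\|\le C$ for $a\in[0,1]$.

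So $g^*=\hS_t^{\,a}h'$ with $\|h'\|_\cH\le C$ whenever $0\le a\le\min\{r-1/2,1\}$. Spectral calculus gives (a), and it gives (b) for $r\le3/2$.

For $r>3/2$, the function $x^{r-1/2}$ is Lipschitz on $[0,1]$, so $\|\Sigma^{r-1/2}-\hS^{r-1/2}\|_{\rm HS}\le C\|U\|_{\rm HS}$. Thus $g^*=\hS^{r-1/2}h+h''$ with $\|h''\|_\cH\le Cn^{-1/2}$, which gives (b).
\end{proof}

\subsection{The Masking Inequality}

For a set $E$ of pairs of distinct indices, let $K_E(v,u)\in\mathbb R^E$ collect the values of the kernel \eqref{eq:mask} on these pairs.

\begin{proposition}\label{prop:mask}
Let $p\le n$, and let $u=(u_i)$ and $u'=(u'_i)$ be fixed families of unit vectors. Assume one of the following.
\begin{enumerate}
\item[(i)] There is $\mathcal D\subset[n]$ such that $u_i=u_i'$ for $i\in\mathcal D$, and every $i\notin\mathcal D$ lies in at most $k$ pairs of $E$.
\item[(ii)] $|E|\le k^2/2$.
\end{enumerate}
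Then for every measurable $\mathcal S\subset\mathbb R^E$,
\[
\PP_v\bigl(K_E(v,u')\in\mathcal S\bigr)\ge(1-Cn^{-3})\,\PP_v\bigl(K_E(v,u)\in\mathcal S,\ v\in\cG\bigr).
\]
\end{proposition}

\begin{proof}
We move the masks slightly so as to cancel the change from $u$ to $u'$. In case (ii) put $\mathcal D=\emptyset$. Let $E'$ be the set of pairs in $E$ with an endpoint outside $\mathcal D$. Define $F(v),z\in\mathbb R^{E'}$ by
\[
F(v)_{ij}=\ip{v_i}{v_j},\qquad z_{ij}=\vartheta\bigl(\ip{u_i}{u_j}-\ip{u'_i}{u'_j}\bigr).
\]
Then $\|z\|\le2n\vartheta$. Let $J(v)$ be the derivative of $F$ along the spheres of the indices outside $\mathcal D$. Its adjoint is
\[
(J^\top\omega)_i=(I-v_iv_i^\top)\sum_{j:\,\{i,j\}\in E'}\omega_{ij}v_j,\qquad i\notin\mathcal D .
\]

\textbf{The derivative is surjective.}
Let $\cG'\supset\cG$ be the open set on which the Gram matrix of any $k+1$ masks has smallest eigenvalue greater than $2/3$. On $\cG'$, an index $i\notin\mathcal D$ that lies in at most $k$ pairs satisfies
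\begin{equation}\label{eq:rigid}
\|(J^\top\omega)_i\|^2=\min_{a\in\mathbb R}\Bigl\|\sum_j\omega_{ij}v_j-av_i\Bigr\|^2\ge\frac23\sum_j\omega_{ij}^2 .
\end{equation}
In case (i), summing over $i$ gives $\|J^\top\omega\|^2\ge\frac23\|\omega\|^2$.

In case (ii), at most $k$ indices lie in more than $k$ pairs. Call them \emph{large}. Write $\omega=\omega'+\omega''$, where $\omega''$ is the part on pairs of two large indices. By \eqref{eq:rigid}, $\|\omega'\|^2\le\frac32\|J^\top\omega\|^2$. For a large index $i$, the same argument applied to its large neighbors gives
\[
\|(J^\top\omega)_i\|\ge\sqrt{2/3}\,\|\omega''_{i\cdot}\|-\sqrt n\,\|\omega'_{i\cdot}\| .
\]
Hence $\|\omega''\|\le C\sqrt n\,\|J^\top\omega\|$. In both cases $J$ has full row rank on $\cG'$, and $\|J^+\|\le C\sqrt n$.

\textbf{The flow.}
On $\cG'$ consider the smooth tangent vector field $X(v)=J(v)^+z$, which vanishes in the coordinates of $\mathcal D$. Its norm is at most $Cn^{3/2}\vartheta$. Trajectories that start in $\cG$ therefore stay in $\cG'$ up to time one. The time-one map $\Psi$ is injective and satisfies $F(\Psi v)=F(v)+z$. Pairs inside $\mathcal D$ are unaffected, so
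\[
K_E(\Psi v,u')=K_E(v,u).
\]

Differentiating $J$ in a unit direction gives a matrix with at most $n^2$ rows, each of norm $O(1)$. Its operator norm is thus at most $Cn$. For matrices of full row rank, $\|\partial J^+\|\le3\|J^+\|^2\|\partial J\|$. So the derivative of $X$ has norm at most $Cn^3\vartheta$. The dimension is at most $n^2$, which gives
\[
|\operatorname{div}X|\le Cn^5\vartheta=Cn^{-3}.
\]
By Liouville's formula, the Jacobian of $\Psi$ is at least $1-Cn^{-3}$. Since $\Psi$ maps the event on the right-hand side of the claim injectively into the event on the left-hand side, the claim follows.
\end{proof}

\subsection{Concentration Inequalities}

\begin{proposition}\label{prop:conc}\leavevmode
\begin{enumerate}
\item[(a)] {\rm(Hanson--Wright and Hoeffding; \citealp{RV13}.)} Let Assumption~\ref{ass:noise} hold with $\sigma=1$. For a fixed vector $a$ and a fixed matrix $0\preceq A\preceq I$, with probability at least $1-B^{-5}$,
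\[
|\ip a\epsilon|\le C\sqrt L\,\|a\|,\qquad|\epsilon^\top A\epsilon-\tr A|\le C\bigl(\sqrt{L\tr A}+L\bigr),
\]
where $C$ depends only on $Q$.
\item[(b)] {\rm(Matrix Chernoff; \citealp{Tr12}.)} Let $X_1,\dots,X_m$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $M$. Their average is at least $I/2$ with probability at least $1-de^{-m/(8M)}$.
\item[(c)] {\rm(\citealp{RCR13}, Lemma 3.6.)} Let $\mu=9\log(n/\delta)/n$. With probability at least $1-\delta$ over an i.i.d.\ design, every $f\in\cH$ satisfies
\[
\|f\|_{L^2(\rho_x)}^2\le\frac2n\sum_if(x_i)^2+2\mu\|f\|_\cH^2 .
\]
(The cited lemma assumes $\mu\le\|\Sigma\|$. Otherwise the inequality is trivial.)
\item[(d)] {\rm(Restricted isometry; \citealp{Ve12}, Theorem 5.65.)} There is an absolute constant $c>0$ with the following property. Let $v_1,\dots,v_n$ be independent and uniform on the unit sphere of $\mathbb R^p$. With probability at least $1-2e^{-cp}$, the Gram matrix of every set of at most $cp/\log n$ of them has all eigenvalues in $[3/4,5/4]$.
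\end{enumerate}
\end{proposition}

\end{document}
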